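# One Swap Is Enough: A Short Proof That Worker Performance Determines the True Answers

Claude

*Autonomous unpublished manuscript*

## Abstract

Recovering true answers from unreliable responses is a basic task in crowdsourcing. Li, Kawase, Baba and Kashima showed that the accuracies of the workers can suffice for this task. For $M$ binary questions, the responses and accuracies of more than $M\ln M$ independent workers determine the true answers with high probability, provided that some accuracy differs from $1/2$. Their proof tracks the rank of a random matrix through two separate estimates and ends with a coupon collector argument. In this paper, we prove the theorem in a few lines from first principles. Swapping two questions shows that a wrong answer key, other than the all-wrong one, matches the accuracy of a worker with probability at most $2/3$. A union bound completes the proof and shows that $2M$ workers are already enough. We also show that swapping many pairs gives the optimal worst-case number of workers, $(2+o(1))M/\log_2 M$.

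## 1 Introduction

Crowd workers make mistakes, and on hard questions most of them may be wrong. If the accuracy of each worker is known, it is natural to use it as a voting weight. Li et al. [2020] proposed another use, the *performance constraint*: accept an answer key only if grading every worker against it reproduces the known accuracies. Their main theorem states that, with $M$ binary questions and $N>M\ln M$ workers, the true key is with high probability the only one accepted. The accuracies may be arbitrary as long as they are not all $1/2$.

Their proof, which is the only one we know of, writes the constraint as an integer linear system and follows its rank as workers are added. One claim bounds the probability that the rank grows while it is below $M-1$. A second claim treats the last step by a case analysis of a hypergeometric probability. The analysis of the coupon collector's problem then combines the two.

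In this paper, we rule out the wrong keys one at a time, as is usual for coin weighing and Mastermind [Erdős and Rényi, 1963; Chvátal, 1983]. There are $2^M-1$ wrong keys, so we need a good bound on the probability that one of them survives one worker. The proof of Claim 2 of Li et al. bounds this probability by $1-1/M$, with which a union bound would need on the order of $M^2$ workers. Our observation is that it is at most $2/3$ for every accuracy, and that this follows from symmetry without evaluating the probability.

| Worker is right only on | Score under the true key | Score under the wrong key | Wrong key survives? |
|---|---|---|---|
| Question 1 | 1 | 1 | yes |
| Question 2 | 1 | 1 | yes |
| Question 3 | 1 | 3 | no |

*Figure 1: The three possible answer sheets of a worker with accuracy $1/3$, graded against a key that is wrong on questions 1 and 2.*

Figure 1 illustrates the idea in the three-question setting that Li et al. use as their example. The wrong key survives when the worker is right on exactly one of questions 1 and 2. Pick one of these two questions at random, and swap the worker's outcome (right or wrong) on it with the outcome on question 3. This does not change the distribution of the sheet. Yet half of the time it turns a sheet that accepts the wrong key into one that rejects it. Hence rejection is at least half as likely as acceptance. The same reasoning proves the general case.

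## 2 Problem Setting

We use the model of Theorem 1 of Li et al. [2020]. There are $M$ questions, indexed by $[M]=\{1,\dots,M\}$, each with two possible answers. A *key* $g=(g_j)_j$ selects one answer to each question, and $g^*$ denotes the ground truth. There are $N$ workers. Worker $i$ gives the response $r_{ij}$ to question $j$ and is therefore right on the set

$$C_i=\{j\in[M] : r_{ij}=g^*_j\}.$$

The accuracies $p_1,\dots,p_N\in\{0,1/M,\dots,1\}$ are given and may depend on $M$. The sets $C_1,\dots,C_N$ are independent, and $C_i$ is uniform among the subsets of $[M]$ of size $p_iM$.

A key $g$ satisfies the performance constraint if

$$|\{j\in[M] : r_{ij}=g_j\}|=p_iM \tag{1}$$

for every worker $i$. The key $g^*$ always does, and it is *uniquely determined* if no other key does. "With high probability" means with probability tending to $1$ as $M\to\infty$.

## 3 Uniqueness by One Swap

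### 3.1 Theorem and Proof

The second sentence of the following statement is the theorem of Li et al. We say that a set $C$ *bisects* a set $S$ if $|C\cap S|=|S|/2$.

**Theorem 1.** *If $p_1\neq 1/2$, then the performance constraint uniquely determines $g^*$ with probability at least $1-2^M(2/3)^N$. In particular, it does so with high probability when $N>M\ln M$.*

*Proof.* Consider the key that differs from $g^*$ exactly on a nonempty set $S\subseteq[M]$. Under this key, worker $i$ loses a point for each question in $S\cap C_i$ and gains a point for each question in $S\setminus C_i$. So the key satisfies (1) for worker $i$ if and only if $C_i$ bisects $S$. Since $p_1\ne1/2$, worker 1 rules out $S=[M]$.

Now let $S\neq[M]$, fix a worker $i$, and let $q$ be the probability that $C_i$ bisects $S$. Fix a question $v\notin S$, and choose $u\in S$ uniformly at random, independently of $C_i$. Let $C_i'$ be the image of $C_i$ under the swap of $u$ and $v$. Each swap permutes the sets of size $p_iM$, so $C_i'$ has the same distribution as $C_i$.

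Suppose that $C_i$ bisects $S$. Then, whether or not $v\in C_i$, half of the choices of $u$ put exactly one of $u,v$ in $C_i$. For these choices, $|C_i'\cap S|=|S|/2\pm1$. Hence

$$1-q=P(C_i'\text{ does not bisect }S)\ \ge\ \frac q2,\qquad\text{that is,}\qquad q\le\frac23. \tag{2}$$

By independence, all $N$ workers bisect $S$ with probability at most $(2/3)^N$. Summing over the fewer than $2^M$ sets $S$ proves the first statement. If $N>M\ln M$ and $M\ge8$, then $N>2M$, so $2^M(2/3)^N\le(8/9)^M\to0$. $\square$

### 3.2 What Else Does the Proof Give?

The last line uses only $N\ge 2M$, so a linear number of workers gives an exponentially small failure probability. More generally, the failure probability is at most $\delta$ as soon as

$$N\ \ge\ \frac{M\ln2+\ln(1/\delta)}{\ln(3/2)}.$$

The constant in (2) cannot be lowered, since Figure 1 attains it.

## 4 How Many Workers Are Needed?

The proof of Theorem 1 is complete and does not depend on this section. We record here that the same idea, applied to many pairs at once, determines how many workers are needed for the least favorable accuracies.

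**Theorem 2.** *Fix $\varepsilon\in(0,1)$.*

*(a) If $p_1\ne1/2$ and $N\ge(2+\varepsilon)M/\log_2M$, then $g^*$ is uniquely determined with high probability.*

*(b) If $1\le N\le(2-\varepsilon)M/\log_2M$, then there are accuracies with $p_1\ne1/2$ for which, with high probability, $g^*$ is not uniquely determined.*

Part (a) extends to arbitrary prescribed accuracies a bound known for uniformly random responses [Doerr *et al.*, 2011, Theorem 7]. Part (b) is the counting bound of Erdős and Rényi [1963], transferred to this model. Both parts are proved in the appendix.

## 5 Related Work

Most methods for aggregating crowd responses fit a statistical model of the workers, following Dawid and Skene [1979]. Li et al. [2020] introduced the performance constraint and proved the uniqueness theorem. They also developed relaxations and regularizers for the case in which accuracies are only estimated. We treat only the uniqueness theorem.

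Identifying a binary string from its numbers of agreements with other strings is two-color Mastermind, a close relative of coin weighing. Erdős and Rényi [1963] studied both problems with random queries, and Chvátal [1983] extended the method to more colors. Martinsson and Su [2020] review this history. The earlier argument closest to ours in outline is that of Doerr et al. [2011], who refine the work of Anil and Wiegand [2009]. It contains the reduction to bisection and the union bound, and neither step is new here. Their strings are uniformly random, however, so the coordinates are independent and the accuracies concentrate near $1/2$. Their theorem does not cover arbitrary prescribed accuracies.

Swapping and pairing are standard tools for random sets of fixed size. Litvak et al. [2017, Proposition 4.10] and Ferber et al. [2020, Lemmas 4.2 and 4.5] prove anti-concentration bounds for such sets in the study of random matrices, and our appendix borrows the pairing device found there. Bounds of this type apply to every possible value of $|C\cap S|$, so they must deteriorate for sparse sets. For example, if $|C|=1$ and $|S|=2$, the value $0$ has probability $1-2/M$. Inequality (2) avoids this loss because it concerns only the value $|S|/2$. At that value, $S$ contains equally many right and wrong responses to swap, whatever the accuracy of the worker.

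## 6 Conclusion

We proved the uniqueness theorem for the performance constraint with one swap and a union bound. The proof needs no linear algebra, no estimates of binomial coefficients and no coupon collector bound. It also lowers the number of workers from $M\ln M$ to $2M$, and a refinement reaches the optimal worst-case number. Like the original statement, these results concern uniqueness and do not address the cost of finding the key.

## A Proof of Theorem 2

**Claim 1.** *Let $S\subseteq[M]$ and $m=\min\{|S|,M-|S|\}\ge1$. Then $C_i$ bisects $S$ with probability at most $6/\sqrt m$.*

*Proof.* Let $B$ be the event that $C_i$ bisects $S$, and assume $P(B)>0$. Fix distinct $v_1,\dots,v_m\notin S$. Choose a uniformly random sequence of distinct $u_1,\dots,u_m\in S$, independently of $C_i$. Let $D$ count the pairs $\{u_k,v_k\}$ with exactly one element in $C_i$. As in the proof of Theorem 1, each pair is counted with probability $1/2$ given $B$, so $E[D\mid B]=m/2$. Since $D\le m$,

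$$\frac m2\le\frac m4+\frac{3m}4\,P(D\ge m/4\mid B),$$

and thus $P(D\ge m/4\mid B)\ge1/3$.

Now, instead of conditioning on $B$, condition on the pairs, on the part of $C_i$ outside the pairs, and on the number of elements of $C_i$ in each pair. This fixes $D$ and leaves $2^D$ equally likely possibilities for $C_i$. Hence $|C_i\cap S|$ is a constant plus a $\mathrm{Binomial}(D,1/2)$ variable. For $D\ge1$, it takes any given value with probability at most $\binom{D}{\lfloor D/2\rfloor}2^{-D}\le1/\sqrt D$. Therefore

$$\frac{P(B)}3\le P(B\text{ and }D\ge m/4)\le\frac2{\sqrt m}.\qquad\square$$

*Proof of Theorem 2(a).* We split the union bound of Theorem 1 at $L=M/(\log_2M)^3$, the cutoff used by Doerr et al. [2011]. At most $2(M+1)^L$ sets have $\min\{|S|,M-|S|\}\le L$. We apply (2) to the nonempty proper sets among these, and Claim 1 to the sets with $\min\{|S|,M-|S|\}>L$. The failure probability is at most

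$$2(M+1)^L(2/3)^N+2^M\bigl(6/\sqrt L\bigr)^N.$$

The first term tends to $0$ because $L\log_2(M+1)=o(N)$. The binary logarithm of the second term is

$$M-\bigl(\tfrac12-o(1)\bigr)N\log_2M\le-\bigl(\tfrac\varepsilon2-o(1)\bigr)M,$$

so that term also tends to $0$. $\square$

*Proof of Theorem 2(b).* Let $\varphi(p)$ be the probability of uniqueness for the accuracies $p=(p_i)_i$. It does not depend on $g^*$, because uniqueness depends only on the sets $C_i$. Draw $g^*$ and all responses independently and uniformly, and let $p$ be the resulting accuracies. Given $g^*$ and $p$, the sets $C_i$ are distributed as in Section 2. So uniqueness has probability $E[\varphi(p)]$ in this experiment.

Each score $|C_i|$ is $\mathrm{Binomial}(M,1/2)$. By the inequality of Hoeffding [1963], it differs from $M/2$ by more than $t$ with probability at most $2e^{-2t^2/M}$. Take $t=\sqrt{M\ln M}$. Then, except with probability at most $2N/M^2$, the score vector lies in a fixed set of at most $(2t+1)^N$ vectors.

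Given the responses, $g^*$ is uniform over $2^M$ keys, and each score vector comes from at most one key that is uniquely determined. Hence

$$E[\varphi(p)]\le\frac{2N}{M^2}+\frac{(2t+1)^N}{2^M}\le\frac{2N}{M^2}+2^{-(\varepsilon/2-o(1))M}=o(1).$$

Since $P(p_1\ne1/2)\ge1/2$, some $p$ with $p_1\neq1/2$ has $\varphi(p)$ at most twice this expectation, which is $o(1)$. $\square$

## References

[Anil and Wiegand, 2009] Gautham Anil and R. Paul Wiegand. Black-box search by elimination of fitness functions. In *FOGA*, pages 67–78, 2009.

[Chvátal, 1983] Vašek Chvátal. Mastermind. *Combinatorica*, 3:325–329, 1983.

[Dawid and Skene, 1979] Alexander P. Dawid and Allan M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Journal of the Royal Statistical Society, Series C*, 28(1):20–28, 1979.

[Doerr *et al.*, 2011] Benjamin Doerr, Daniel Johannsen, Timo Kötzing, Per Kristian Lehre, Markus Wagner, and Carola Winzen. Faster black-box algorithms through higher arity operators. In *FOGA*, 2011. Theorem numbering as in arXiv:1012.0952.

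[Erdős and Rényi, 1963] Paul Erdős and Alfréd Rényi. On two problems of information theory. *Publ. Math. Inst. Hung. Acad. Sci., Ser. A*, 8:229–243, 1963.

[Ferber *et al.*, 2020] Asaf Ferber, Matthew Kwan, and Lisa Sauermann. Singularity of sparse random matrices: simple proofs. arXiv:2011.01291, 2020.

[Hoeffding, 1963] Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

[Li *et al.*, 2020] Jiyi Li, Yasushi Kawase, Yukino Baba, and Hisashi Kashima. Performance as a constraint: An improved wisdom of crowds using performance regularization. In *IJCAI*, pages 1534–1541, 2020.

[Litvak *et al.*, 2017] Alexander E. Litvak, Anna Lytova, Konstantin Tikhomirov, Nicole Tomczak-Jaegermann, and Pierre Youssef. Adjacency matrices of random digraphs: singularity and anti-concentration. *Journal of Mathematical Analysis and Applications*, 445(2):1447–1491, 2017.

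[Martinsson and Su, 2020] Anders Martinsson and Pascal Su. Mastermind with a linear number of queries. arXiv:2011.05921, 2020.
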